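# On universal estimators computable in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temlyakov constructed a regression estimator that is universal for classes with $n$-term approximation error of order $n^{-r}$. He implemented it for $r\le 1/2$ and asked for an implementation for big $r$. We solve this problem, up to a factor $m^\epsilon$, for local systems. In fixed dimension these include indicators of boxes, products of hinge functions, and products of Hölder kernels with point singularities. For bounded outputs and any $\epsilon>0$, one randomized estimator, trained on $m$ observations in time $O(m^{1+\epsilon})$, has error $O(m^{-r/(1+2r)+\epsilon})$ for all $r$ and all marginal measures.

The main tool concerns an arbitrary matrix with a bounded number of nonzero entries per row. In almost linear time we build a bounded operator, of rank not much larger than the number of columns, that reproduces the columns up to a polynomially small error. This gives almost linear time algorithms for denoising and for spectral sparsification, with polynomially small additive errors and no assumption on conditioning. The constants are very large.

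## 1. Introduction. Setting. Known results

Let $\rho$ be a Borel probability measure on $X\times[-1,1]$, $X\subset\mathbb R^d$, with marginal $\rho_X$ and regression function $f_\rho$. We observe $m$ independent points $\mathbf z=((x_i,y_i))$ with law $\rho$. For a system $\mathcal S$ of functions $X\to[-1,1]$ put
$$\sigma_{n,b}(f,\mathcal S)_{L_2(\mu)}:=\inf\Big\{\Big\|f-\sum_{i=1}^nc_ig_i\Big\|_{L_2(\mu)}:\ g_i\in\mathcal S,\ \sum|c_i|\le b\Big\}.$$
The class $A^r(\mathcal S,D,b,\mu)$ consists of the $f$ with $\sigma_{n,b}(f,\mathcal S)_{L_2(\mu)}\le Dn^{-r}$ for all $n$.

Temlyakov [T] considered systems with polynomial covering numbers in the uniform norm. He showed that a penalized least squares estimator has error of order $(\ln m/m)^{r/(1+2r)}$ on these classes, for all marginals and all $r\le R$. That estimator searches through all $n$-element subsets of a net. A variant based on the Relaxed Greedy Algorithm is easy to compute, but its analysis stops at $r=1/2$. Section 5 of [T] asks for an implementation that works for big $r$.

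The difficulty is that, for an arbitrary $\rho_X$, the elements of $\mathcal S$ can be nearly linearly dependent. The standard fast rates for sparse regression exclude this by an eigenvalue condition [BRT]. We allow any dependence, and ask for running time almost proportional to the size of the data.

Time is counted in real arithmetic, with random variables available at unit cost. A singular value decomposition of a $k\times l$ matrix costs $O(kl\min(k,l))$. The words *with high probability* (w.h.p.) mean that the failure probability is at most $C_Am^{-A}$ for every $A$. In statements about matrices with $M$ rows, $M$ replaces $m$.

**Definition.** A system $\mathcal S$ is *local* if for every $\epsilon>0$ there are a constant $C$ and a procedure of the following kind. From $m$ independent points with an arbitrary law $\mu$, it describes in time $Cm^{1+\epsilon}$ at most $Cm^C$ functions $\phi_i:X\to[-1,1]$ with two properties.

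- **(L1)** At each $x$ at most $C$ of the $\phi_i$ are nonzero. Their indices and values can be found in time $Cm^\epsilon$.
- **(L2)** W.h.p., for each $g\in\mathcal S$ there is a combination $\tilde g$ of at most $Cm^\epsilon$ of the $\phi_i$, with coefficients bounded by $C$, such that $\|g-\tilde g\|^2_{L_2(\mu)}\le Cm^{\epsilon-1}$.

The elements of $\mathcal S$ themselves may overlap arbitrarily. The examples from the abstract are verified in Section 5.

**Theorem 1.1.** *Let $\mathcal S$ be local and $\epsilon>0$. There are $C=C(\mathcal S,\epsilon)$ and a randomized estimator $f_{\mathbf z}$, computable in time $Cm^{1+\epsilon}$ and evaluable at a point in time $Cm^\epsilon$, such that for every $\rho$, w.h.p.,*
$$\|f_{\mathbf z}-f_\rho\|^2_{L_2(\rho_X)}\le C\inf_{n\ge1,\,b>0}\Big(\sigma_{n,b}(f_\rho,\mathcal S)^2_{L_2(\rho_X)}+\frac{n+b^2}{m^{1-\epsilon}}\Big).$$
*In particular, if $f_\rho\in A^r(\mathcal S,D,b,\rho_X)$ for some $r,D,b>0$, the squared error is $O(m^{-2r/(1+2r)+\epsilon})$ w.h.p. The estimator does not depend on $r$, $D$, $b$ or $\rho_X$.*

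This follows from two results on matrices. Let $\Phi$ be a real $M\times N$ matrix with nonzero columns $\Phi_i$ and at most $\Delta$ nonzero entries in each row, given as a list of these entries. We write $\|\cdot\|$ for the Euclidean and operator norms, and $|\theta|_\Phi^2:=\sum_i\theta_i^2\|\Phi_i\|^2$.

The first result replaces the orthogonal projection onto the column space by an operator of de la Vallée Poussin type.

**Theorem 1.2.** *Fix $\Delta\in\mathbb N$, $\epsilon\in(0,1]$ and $a\ge1$. There are $C=C(\Delta,\epsilon,a)$ and a randomized algorithm that runs in time $CM^{1+\epsilon}$ and w.h.p. produces the following.*

*(i) A linear operator $B$ on $\mathbb R^M$, applicable to a vector in time $CM^{1+\epsilon}$, such that for all $\theta$*
$$\|B\|\le C,\qquad \operatorname{rank}B\le CNM^\epsilon,\qquad\|B\Phi\theta-\Phi\theta\|\le CM^{-a}|\theta|_\Phi .$$

*(ii) Numbers $u_1,\dots,u_M$ with $\sum u_x\le CNM^\epsilon$ such that for all $x$ and $\theta$*
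$$(\Phi\theta)(x)^2\le u_x\big(\|\Phi\theta\|^2+M^{-2a}|\theta|_\Phi^2\big).$$

The second result is a nonlinear version, in which sparsity replaces $N$.

**Theorem 1.3.** *Under the same assumptions, randomized preprocessing of $\Phi$ in time $CM^{1+\epsilon}$ determines a set $\mathcal D$ of at most $CM$ unit vectors and a map $(y,n)\mapsto\hat f$, computable in time $CM^{1+\epsilon}$. W.h.p. they have the following property. Whenever $y=\Phi\theta+h+\xi$ and $\theta$ has at most $n\ge1$ nonzero entries,*
$$\|\hat f-\Phi\theta\|^2\le C\big(\|h\|^2+nM^\epsilon\|\xi\|_{\mathcal D}^2+M^{-2a}|\theta|_\Phi^2\big),\qquad\|\xi\|_{\mathcal D}:=\max_{v\in\mathcal D}|\langle\xi,v\rangle| .$$

For independent sub-Gaussian noise of level $\sigma$, the mean of $\|\xi\|_{\mathcal D}^2$ is $O(\sigma^2\ln M)$.

Section 2 splits the rows into regular sets. Sections 3, 4 and 5 prove Theorems 1.2, 1.3 and 1.1. Section 6 compares the results with earlier work and lists their limitations.

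## 2. Regular sets

In Sections 2–4 the constants in $\ll$ and $O(\cdot)$ depend only on $\Delta,\epsilon,a$. For vectors, $O(t)$ denotes a vector of norm $\ll t$. We identify $\mathbb R^Y$ with the vectors supported on $Y\subset[M]$, and put $\|v\|_Y:=\|v1_Y\|$. We assume that $M$ is large. For bounded $M$ one can take $B=\mathrm{Id}$, $u_x=1$, $\hat f=y$, and the coordinate vectors as $\mathcal D$.

Put $\beta:=2^{-\Delta-6}\epsilon$, $\tau:=M^{-a-1}$, $\Lambda:=\lceil\ln^2M\rceil$, and
$$Q:=M^{(1-\beta)^{\ell-1}},\qquad q_s:=Q^{2(12\ell)^{s-1}},\qquad q:=q_\Delta .$$
Here $\ell\ge2$ is a fixed integer such that $q^{40\Delta}\le M^{\epsilon/2}$. It exists because $\ell^{\Delta}(1-\beta)^\ell\to0$. Since $Q$ is a fixed positive power of $M$, there is a fixed integer $\kappa$ with $Q^{-\kappa}\le\tau$.

Write $\Phi=\sum_{j=1}^\Delta\Phi^j$, where $\Phi^j$ keeps the $j$th nonzero entry of each row. The supports of the columns of $\Phi^j$, together with the set of its zero rows, form a partition $\mathcal P_j$ of $[M]$ into at most $N+1$ cells. Let $V_j$ be the column space of $\Phi^j$, and put $f_j:=\Phi^j\theta$. Then
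$$\Phi\theta=\sum_jf_j,\qquad\sum_j\|f_j\|^2=|\theta|^2_\Phi. \tag{2.1}$$

Below, $I,J,K$ denote nonempty subsets of $[\Delta]$. Suppose that a set $W\subset[M]$ carries partitions $\mathcal P_I$ and numbers $D_I\ge1$ bounding the sizes of their cells. We require that $\mathcal P_{\{j\}}$ be the trace of $\mathcal P_j$ on $W$. For $I\subset J$ we require that $\mathcal P_I$ refine $\mathcal P_J$ and that $D_I\le D_J$. Put
$$A_I:=D_I^{-1}\sum_{E\in\mathcal P_I}1_E1_E^T .$$
These matrices have nonnegative entries and row sums at most 1, and $0\preceq A_I\preceq\mathrm{Id}$. We call $W$ *regular* if for all $I,J$
$$|\mathcal P_I|\le2Q|W|/D_I,\qquad\text{all entries of }(A_IA_J)^\ell\text{ are at most }Q/D_{I\cup J}. \tag{2.2}$$

**Lemma 2.1.** *In any nonempty $Y\subset[M]$ one can find w.h.p., in time $\ll M^{1+4\beta}$, a regular set $W$ with $|W|\ge\frac12M^{-\epsilon/10}|Y|$.*

*Proof.* Join two points of $Y$ if they share a cell of some $\mathcal P_j$, $j\in I$. Let $\mathcal P_I(Y)$ be the partition into connected components, and $D_I(Y)$ the size of the largest one. Call $Y'\subset Y$ a *successor* of $Y$ if for some $K$ and some $R\ge Q$
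$$D_K(Y')\le R^{-1/2}D_K(Y),\qquad|Y'|\ge R^{-3\beta}|Y|. \tag{2.3}$$
Passing to a successor does not decrease $|Y|\prod_ID_I(Y)^{-6\beta}$, and can be done only $O(1)$ times. Since $6\beta2^\Delta\le\epsilon/10$, it suffices to find either a successor or a regular $W$ with $|W|\ge|Y|/2$.

*Step 1: deletion.* Start with $W=Y$. Throughout, use $D_I=D_I(Y)$ and the traces of $\mathcal P_I(Y)$ on $W$. Deleting points can then only decrease the entries of products of the $A_I$. Put $c:=4^{-\Delta-1}/\ell$.

For each $I$, consider the points in cells of $\mathcal P_I(Y)$ of size at most $D_I/Q$. If there are more than $c|Y|$ of them, they form a successor with $R=Q$. Otherwise delete them.

Put $R_t:=M^{(1-\beta)^{t-1}}$. For $t=1,\dots,\ell$ we try to secure the following property.

$(*_t)$ For all $I,J$, the columns of the alternating product $A_IA_JA_I\cdots$ with $t$ factors have squared norm at most $R_t/D_{I\cup J}$.

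Property $(*_1)$ is trivial. Assume $(*_t)$ and fix $I,J$. Let $T$ be the product in $(*_t)$, and put $T':=A_JT$, $R:=R_t$, $D:=D_{I\cup J}$. The transpose of $T$ is also an alternating product. Hence all rows and columns of $T$ and $T'$ have squared norm at most $R/D$.

Apply $T'^T$ to $\Lambda$ independent standard Gaussian vectors and average the squares of the coordinates. W.h.p. this estimates all squared column norms of $T'$ within a factor 2. Flag the points whose estimate exceeds $R^{1-\beta}/(2D)$. If at most $c|Y|$ points are flagged, delete them. Doing this for all pairs $I,J$ gives $(*_{t+1})$.

If we reach $(*_\ell)$, we have deleted at most $|Y|/2$ points. The first condition in (2.2) follows from the deletion of small cells. The second follows from $(*_\ell)$ by Cauchy–Schwarz, since $R_\ell=Q$.

*Step 2: many large entries.* Suppose instead that more than $c|Y|$ points are flagged. As $A_J^2\preceq A_J$,
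$$\sum_{z,x}T(z,x)T'(z,x)\ge\sum_{z,x}T'(z,x)^2\ge4\alpha|Y|,\qquad\alpha:=\frac{cR^{1-\beta}}{16D}.$$
Column sums are at most 1. So the terms on the left with a factor below $\alpha$ contribute at most $2\alpha|Y|$. Consequently there are $s,s'\in\{\alpha2^i:i\ge0\}$ such that the number $\mathcal N$ of pairs with $T(z,x)\in[s,2s)$ and $T'(z,x)\in[s',2s')$ satisfies
$$ss'\mathcal N\ge\alpha|Y|/(2\Lambda^2),\qquad\max(s,s')^2\mathcal N\le|Y|R/D .$$
For $\gamma:=\min(s,s')$ we obtain $\gamma^2\le R/D$ and
$$\gamma^2\mathcal N\gg|Y|R^{1-2\beta}/(D\Lambda^4). \tag{2.4}$$

*Step 3: a successor.* Make each point of $W$ a *seed* independently with probability $\pi:=\gamma^2D/(\Lambda^2R)$. Let $\zeta^1,\dots,\zeta^\Lambda$ be vectors with independent random signs on the seeds and zeros elsewhere. A seed $x$ *claims* a point $z$ if for all $k$
$$\zeta^k(x)\,(T\zeta^k)(z)\ge\gamma/2,\qquad\zeta^k(x)\,(T'\zeta^k)(z)\ge\gamma/2 .$$
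Let $Y'$ be the set of claimed points. It is found in time $\ll\Lambda^2M$ by sorting sign patterns.

If $T(z,x)<\gamma/2$, the first inequality has probability at most $1/2$ for each $k$, by symmetry of the other signs. Thus, outside an event of probability at most $2M^22^{-\Lambda}$, two things hold. The seeds have distinct sign patterns, and a seed $x$ claims only points with $T(z,x)\ge\gamma/2$. Each seed then claims at most $2/\gamma$ points.

The vectors $T\zeta^k$ are constant on the cells of $\mathcal P_I$, and the vectors $T'\zeta^k$ on those of $\mathcal P_J$. So two claimed points sharing such a cell have the same seed. This gives
$$D_{I\cup J}(Y')\le2/\alpha\le R^{-1/2}D .$$

Now take one of the $\mathcal N$ pairs $(z,x)$, and condition on $x$ being a seed. The sum of $T(z,x')^2+T'(z,x')^2$ over the other seeds $x'$ has mean at most $2\gamma^2/\Lambda^2$. With probability at least $1/2$ it is at most twice this bound. In that case $x$ claims $z$ w.h.p., by Hoeffding's inequality.

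The expected number of claims is therefore at least $\pi\mathcal N/3$. By (2.4) this exceeds $3R^{-3\beta}|Y|$. The exceptional event contributes negligibly, and outside it the number of claims is $|Y'|\le|Y|$. Hence (2.3) holds with probability at least $R^{-3\beta}$.

Condition (2.3) can be checked in time $\ll M$. We try each of the at most $\Lambda$ possible values of $\gamma$ independently $\lceil\Lambda M^{3\beta}\rceil$ times. W.h.p. one trial gives a successor. ∎

**Corollary 2.2.** *Suppose that a construction assigns to each regular set $W$ a subset $W^*$ with $|W\setminus W^*|\ll Q^{-1/2}|W|$. Then w.h.p. one can find $O(M^{\epsilon/8})$ regular sets $W$ such that the sets $W^*$ partition $[M]$ and each point lies in $O(1)$ of the sets $W$. Apart from the construction, this takes time $\ll M^{1+\epsilon}$.*

*Proof.* Repeated use of Lemma 2.1 partitions any subset of $[M]$ into $O(M^{\epsilon/10}\ln M)$ regular sets. Do this for $[M]$, then for the union of the sets $W\setminus W^*$, and so on. Each round leaves a fraction $O(Q^{-1/2})$ of the points, so nothing is left after $O(1)$ rounds. ∎

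Let $W$ be regular and put $p_s:=q_s^3$. Call $Z\subset W$ *closed* if every cell $E\in\mathcal P_I$, for every $I$, satisfies
$$E\subset Z\qquad\text{or}\qquad|E\cap Z|\le D_I/p_{|I|}. \tag{2.5}$$

**Lemma 2.3.** *Every $Z\subset W$ lies in a closed set $\overline Z$ with $|\overline Z|\le q^7|Z|$, computable in time $\ll M$.*

*Proof.* We first show that for all $F,F'\subset W$
$$\langle A_I1_F,A_J1_{F'}\rangle\le(Q|F'|/D_{I\cup J})^{1/(2\ell)}\sqrt{|F||F'|}. \tag{2.6}$$
Put $v:=A_J^{1/2}1_{F'}$ and $T:=A_J^{1/2}A_IA_J^{1/2}$. The square of the left side is at most $|F|\langle v,Tv\rangle$. We have $\|v\|^2\le|F'|$, and (2.2) gives $\langle v,T^\ell v\rangle\le Q|F'|^2/D_{I\cup J}$. Hölder's inequality for the spectral decomposition of $T$ gives (2.6).

Starting from $Z$, repeatedly add a cell that violates (2.5) for the current set. Always choose one with $|I|$ maximal. With one counter per cell this takes time $\ll M$. Let $Z_I$ be the union of the cells added as members of $\mathcal P_I$.

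When $E\in\mathcal P_I$ is added, more than $D_I/p_{|I|}\ge|E|/p_{|I|}$ of its points are already present. They come from $Z$ or from earlier cells of some $\mathcal P_J$. The case $J\supset I$ is impossible, since $E$ would already be contained in the current set.

Let $J$ be incomparable with $I$. Put $K:=I\cup J$ and $k:=|K|$, so that $|I|,|J|<k$. Fix $G\in\mathcal P_K$, and consider the last addition of a cell of $\mathcal P_I$ inside $G$. Let $F'$ be the union of the cells of $\mathcal P_J$ added inside $G$ before that moment. By the priority rule, $|F'|\le D_K/p_k$.

Put $F:=Z_I\cap G$. The lower bounds on the sizes of added cells give $A_I1_F\ge1_F/p_{k-1}$ and $A_J1_{F'}\ge1_{F'}/p_{k-1}$. By (2.6),
$$|F\cap F'|\le\delta_k\sqrt{|Z_I\cap G||Z_J\cap G|},\qquad\delta_k:=p_{k-1}^2(Q/p_k)^{1/(2\ell)}.$$
Summing over $G$ and over the sources of the points already present, we get
$$|Z_I|\le p_{|I|}\Big(|Z|+\sum_{J\subsetneq I}|Z_J|+\sum_{J\text{ incomparable with }I}\delta_{|I\cup J|}\sqrt{|Z_I||Z_J|}\Big).$$
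For $H:=\max_I|Z_I|/p_{|I|}^2$ this implies
$$H\le|Z|/p_1+2^\Delta H\max_{2\le k\le\Delta}\big(p_{k-1}^2/p_k+\delta_kp_{k-1}\big),$$
where the last term is absent if $\Delta=1$. Since $p_k=p_{k-1}^{12\ell}$, the maximum tends to zero as $M\to\infty$. Hence $H\le|Z|$, and the final set has at most $(1+2^\Delta q^6)|Z|\le q^7|Z|$ points. ∎

## 3. De la Vallée Poussin operators

Fix a regular set $W$. An *$I$-space* is a direct sum of subspaces of $\mathbb R^E$, $E\in\mathcal P_I$. Its *rank* is the largest dimension of a summand. We store it as an orthonormal basis on each cell.

Let $\mathcal F$ be a family of nonempty subsets of $[\Delta]$ that is closed under unions. An *admissible collection* on $Y\subset W$ consists of $I$-spaces $V_I\subset\mathbb R^Y$, $I\in\mathcal F$, such that
$$\operatorname{rank}V_I\ll q_{|I|},\qquad|W\setminus Y|\ll Q^{-1/2}|W| .$$
It is *flat* if the orthogonal projections $P_I$ onto $V_I$ satisfy
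$$P_I(x,x)\le q_{|I|}^2/D_I\quad\text{for all }x. \tag{3.1}$$
Each $P_I$ can be applied in time $\ll Mq$. The constructions below enlarge the implied constants. They are used only a number of times bounded in terms of $\Delta,\epsilon,a$, so all constants remain independent of $M$.

**Lemma 3.1.** *From an admissible collection $(V_I)$ on $Y$ one can compute, in time $\ll Mq^5$, a flat admissible collection on some $Y'\subset Y$ whose projections satisfy*
$$\|v1_{Y'}-P_Iv\|\le\tau\|v\|,\qquad v\in V_I .$$

*Proof.* For $E\in\mathcal P_I$, let $b_x$, $x\in E$, be the rows of the matrix whose columns form the orthonormal basis of $V_I$ on $E$. Start with $Y'=Y$ and maintain, for each pair $(I,E)$,
$$S:=\tau^2\mathrm{Id}+\sum_{x\in E\cap Y'}b_xb_x^T .$$
To *scan* $(I,E)$ means to queue for deletion all $x\in E\cap Y'$ with
$$b_x^TS^{-1}b_x>\alpha_I:=q_{|I|}^2/(4D_I).$$
Scan each pair at the start. Scan it again whenever $\det S$ falls below half its value at the last scan. Stop when the queue is empty.

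The matrices $S$ only decrease. So deleting a point queued by $(I,E)$ multiplies the corresponding determinant by at most $1-\alpha_I$. The total decrease of $\ln\det S$ is $\ll q_{|I|}\ln M$. Thus each pair is scanned $O(q\ln M)$ times, which gives the time bound, and causes $O(D_I\ln M/q_{|I|})$ deletions. By (2.2), the total number of deletions is $\ll|W|\ln M/Q$.

At the end, let $S^0$ be the value of $S$ at its last scan. From $S\preceq S^0$ and $\det S\ge\frac12\det S^0$ we get $S\succeq\frac12S^0$. So $b_x^TS^{-1}b_x\le2\alpha_I$ on $E\cap Y'$.

On each cell, take the matrix with rows $b_x$, $x\in E\cap Y'$, and keep its left singular vectors with singular value at least $\tau$. The projection onto their span has diagonal at most $2b_x^TS^{-1}b_x\le4\alpha_I$, which is (3.1). The discarded part has norm at most $\tau$. ∎

**Lemma 3.2.** *Let $(V_I)$ be flat and admissible, and let $I,J\in\mathcal F$ with $J\not\subset I$. In time $\ll Mq^5$ one can compute an $(I\cup J)$-space $U\subset V_I$ of rank $\ll q_{|I\cup J|}$ such that w.h.p.*
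$$\|(\mathrm{Id}-P_U)P_IP_J\|\le1/Q .$$

*Proof.* If $I\subset J$, take $U:=P_IV_J$.

Otherwise put $k:=|I\cup J|$ and $p:=q_{k-1}$. All operators involved are block diagonal with respect to $\mathcal P_{I\cup J}$, so we consider one block. By (3.1), $|P_I|\le p^2A_I$ and $|P_J|\le p^2A_J$ entrywise. Hence $S:=(P_IP_JP_I)^\ell$ satisfies $\operatorname{tr}S\le p^{4\ell}Q$ on this block, by (2.2).

Write $S=FF^T$, where $F=P_IP_JP_I\cdots$ has $\ell+1$ factors. For $t:=\lceil p^{11\ell}\rceil$ independent standard Gaussian vectors $\zeta_i$ put $\hat S:=t^{-1}\sum(F\zeta_i)(F\zeta_i)^T$. The squared Frobenius norm of $\hat S-S$ has mean at most $2(\operatorname{tr}S)^2/t$. So with probability at least $1/2$
$$\|\hat S-S\|\le2t^{-1/2}\operatorname{tr}S\le Q^{-2\ell}.$$

Take $\Lambda$ independent batches. On each block let $U$ be spanned by the restrictions of all the vectors $F\zeta_i$. Its rank is at most $\Lambda t\le q_k$, and one application of $F$ serves all blocks at once. W.h.p. every block has a successful batch. Then for a unit vector $v\perp U$ in a block, Jensen's inequality gives
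$$\|P_JP_Iv\|^{2\ell}\le\langle v,Sv\rangle=\langle v,(S-\hat S)v\rangle\le Q^{-2\ell}.\qquad∎$$

The next lemma is the main step. The components $v_I$ may be much larger than their sum. The lemma replaces them by components that are bounded linear functions of the sum.

**Lemma 3.3.** *Let $(V_I)_{I\in\mathcal F}$ be admissible on $Y$. In time $\ll Mq^5$ one can construct w.h.p. a flat admissible collection $(V_I')$ on some $Y'\subset Y$ and linear maps $B_I:\mathbb R^Y\to V_I'$, with $\|B_I\|\ll1$, such that*
$$\Big\|u1_{Y'}-\sum_IB_Iu\Big\|\ll\tau\sum_I\|v_I\|\qquad\text{whenever }u=\sum_Iv_I,\ v_I\in V_I .$$
*Each $B_I$ can be applied in time $\ll Mq$.*

*Proof.* We use induction on $|\mathcal F|$, the empty family being trivial. Let $I$ be a minimal member of $\mathcal F$. Then $\mathcal F':=\mathcal F\setminus\{I\}$ is closed under unions and contains $I\cup J$ for each $J\in\mathcal F'$.

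For $t=0,\dots,\kappa$ we construct admissible collections $(V_J^t)_{J\in\mathcal F}$ on decreasing sets $Y_t$, and linear maps $H_t:\mathbb R^Y\to V_I^t$ of norm $\ll1$. They do not depend on $u$. For every $u=\sum v_J$ with $\sum\|v_J\|\le1$ they will satisfy
$$z:=u1_{Y_t}-H_tu=e+w+O(\tau). \tag{3.2}$$
Here $e\in V_I^t$, $\|e\|\ll Q^{-t}$, and $w$ is a sum of vectors from $V_J^t$, $J\in\mathcal F'$, each of norm $\ll1$. For $t=0$ take the given collection and $H_0=0$.

Given step $t$, apply the induction hypothesis to $(V^t_J)_{J\in\mathcal F'}$. This gives a collection on some $Y^*$ and maps $B_J^*$. Adjoin the restriction of $V_I^t$ to $Y^*$ and apply Lemma 3.1. We obtain a flat collection $(V_J')_{J\in\mathcal F}$ on a set $Y_{t+1}$, with projections $P_J$.

Put $G:=\sum_{J\in\mathcal F'}P_JB_J^*$. Then $w1_{Y_{t+1}}=Gw+O(\tau)$, and
$$u1_{Y_{t+1}}=P_IH_tu+P_Ie+Gw+O(\tau). \tag{3.3}$$
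Since $w=z-e+O(\tau)$, we also have $z1_{Y_{t+1}}=P_Ie+G(z-e)+O(\tau)$. Applying $P_I$ gives
$$P_Ie=P_I(z-Gz)+\sum_{J\in\mathcal F'}P_IP_JB_J^*e+O(\tau). \tag{3.4}$$

Let $U_J$ be the space from Lemma 3.2 for the pair $I,J$. Define
$$H_{t+1}u:=P_IH_tu+P_I(z-Gz),\qquad e':=\sum_{J\in\mathcal F'}(\mathrm{Id}-P_{U_J})P_IP_JB_J^*e,$$
$$V_I^{t+1}:=V_I',\qquad V_K^{t+1}:=V_K'+\sum_{J\in\mathcal F':\,I\cup J=K}U_J\quad(K\in\mathcal F').$$
The new collection is admissible. The map $H_{t+1}$ is linear because $z$ is linear in $u$. We have $e'\in V_I^{t+1}$ and $\|e'\|\ll Q^{-t-1}$. The remaining parts of the sum in (3.4) lie in the spaces $U_J$ and have norm $\ll1$. Substituting (3.4) in (3.3) gives (3.2) for $t+1$.

At $t=\kappa$ we have $e=O(\tau)$. Carry out the step once more, up to (3.3), which now reads
$$u1_{Y_{\kappa+1}}=P_IH_\kappa u+Gz+O(\tau).$$
The flat collection $(V_J')$ and the maps $B_Iu:=P_IH_\kappa u$, $B_Ju:=P_JB_J^*z$ have the required properties.

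Every map constructed is an expression of bounded length in restrictions and projections onto spaces of rank $\ll q$. The time bounds follow. ∎

Call an operator *$D$-flat* if its norm is $\ll1$ and its rows have squared norm $\ll q^2/D$. Each $B_I$ is $D_I$-flat, because it takes values in a space satisfying (3.1).

*Proof of Theorem 1.2.* On a regular set $W$, let $\mathcal F$ consist of all nonempty subsets of $[\Delta]$. Let $V_{\{j\}}$ be the restriction of $V_j$ to $W$, which has rank at most 1, and let the other spaces be zero. Lemma 3.3 gives a set $W^*$ and an operator $B_W:=\sum_IB_I$ from $\mathbb R^W$ to $\mathbb R^{W^*}$. Each $\mathcal P_I$ has at most $N+1$ cells, so the range of $B_W$ has dimension $\ll qN$.

Take the sets from Corollary 2.2 and put $Bv:=\sum_WB_W(v1_W)$. The sets $W^*$ are disjoint and the sets $W$ have bounded overlap. Together with (2.1), this gives (i). The total time is $\ll M^{1+\epsilon}$.

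For (ii), put $D_W:=\min_jD_{\{j\}}\le M$. The operator $B_W$ is $D_W$-flat. So for $x\in W^*$
$$(\Phi\theta)(x)^2\ll\frac{q^2}{D_W}\big(\|\Phi\theta\|^2+M\tau^2|\theta|_\Phi^2\big).$$
Take $u_x:=q^3/D_W$. Since $|W|\le(N+1)D_W$, we get $\sum u_x\ll M^{\epsilon/8}q^3N$. ∎

## 4. Application of a thresholding algorithm

We keep a regular set $W$ and assume that the randomized constructions succeed. The next lemma recovers a vector with small support, modulo the spaces of an admissible collection.

**Lemma 4.1.** *Let $(V_I)_{I\in\mathcal F}$ be admissible on $Y$, with $D_I\ge D$ for all $I\in\mathcal F$. Let $L_0:\mathbb R^W\to\mathbb R^Y$ be $D$-flat. There are $D$-flat operators $L_1,\dots,L_\kappa$ and an admissible collection $(V_I')$ on some $Y'\subset Y$, containing the restrictions of the $V_I$, with the following property. Suppose that*
$$w=g+\sum_Iv_I+e+L_0\xi,\qquad g,e\in\mathbb R^Y,\quad v_I\in V_I,\quad|\operatorname{supp}g|\le s,\quad s\ge1 .$$
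*Put*
$$H:=\|g\|+\sum_I\|v_I\|+\|e\|+\|\xi\|_W,\qquad\nu:=\|e\|+\tau H+\max_{t\le\kappa,\ |Z|\le q^{16}s}\|L_t\xi\|_Z .$$
*From $w$ and $s$ one can compute $\hat g\in\mathbb R^{Y'}$ such that $g':=g1_{Y'}-\hat g$ satisfies*
$$|\operatorname{supp}g'|\ll q^{15}s,\qquad g'=\sum_Iv_I'+O(\nu),\qquad v_I'\in V_I',\qquad\|g'\|+\sum_I\|v_I'\|\ll H .$$
*Computing $(V_I')$ and $\hat g$ takes time $\ll Mq^5$.*

*Proof.* Put $V_I^0:=V_I$. Applying Lemma 3.3 to $(V_I^t)$ gives a flat collection $(V_I^{t+1})$ on a set $Y_{t+1}$, and maps $B_I^t$. Define
$$N_tv:=v1_{Y_{t+1}}-\sum_IB_I^tv,\qquad L_{t+1}:=N_tL_t .$$
The operators $L_t$ are $D$-flat by induction. Put $Y':=Y_\kappa$, and let $V_I'$ be the restriction of $\sum_{t\le\kappa}V_I^t$ to $Y'$.

The algorithm starts with $w_0:=w$ and $S_0:=\emptyset$. At step $t<\kappa$ it computes $z_t:=N_tw_t$ and selects the set $\Gamma_t$ of its $\min(\lceil q^8s\rceil,|W|)$ largest coordinates in absolute value. It then sets
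$$S_{t+1}:=S_t\cup\overline{\Gamma_t},\qquad w_{t+1}:=z_t-z_t1_{S_{t+1}} .$$
The output is $\hat g:=\sum_{t<\kappa}z_t1_{S_{t+1}\cap Y'}$.

Put $S:=\overline{\operatorname{supp}g}$. By Lemma 2.3, $|S|\le q^7s$ and $|S\cup S_\kappa|\ll q^{15}s$. This proves the bound on the support. Note that $\nu\ll H$. We claim that
$$w_t=g_t+\sum_Iv_I^t+L_t\xi+O(\nu), \tag{4.1}$$
where $g_t$ is supported on $S\cup S_t$, $v_I^t\in V_I^t$, and
$$\|g_t\|\ll Q^{-t}H+\nu,\qquad\sum_I\|v_I^t\|\ll H .$$
This is clear for $t=0$. If it holds for $t$, Lemma 3.3 gives
$$z_t=g_t1_{Y_{t+1}}-\sum_IB_I^tg_t+L_{t+1}\xi+O(\nu). \tag{4.2}$$

Put $Z:=S\cup S_{t+1}$. Let $v_I^{t+1}\in V_I^{t+1}$ equal zero on the cells of $\mathcal P_I$ contained in $Z$, and $-B_I^tg_t$ elsewhere. The set $Z$ is a union of $t+2$ closed sets. So a cell of $\mathcal P_I$ not contained in $Z$ meets it in at most $(t+2)D_I/q_{|I|}^3$ points. With (3.1) this gives
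$$\|v_I^{t+1}\|_Z\ll q_{|I|}^{-1/2}\|g_t\|\le Q^{-1}\|g_t\| . \tag{4.3}$$

Define
$$g_{t+1}:=\Big(w_{t+1}-\sum_Iv_I^{t+1}-L_{t+1}\xi\Big)1_Z .$$
Then (4.1) holds for $t+1$ on $Z$ by definition, and off $Z$ by (4.2). On $Z$ the vector $w_{t+1}$ vanishes outside $S\setminus\Gamma_t$. The choice of $\Gamma_t$ and (4.2) give
$$\|w_{t+1}\|_Z\le\|z_t\|_{S\setminus\Gamma_t}\le q^{-1/2}\|z_t\|_{\Gamma_t}\ll Q^{-1}(\|g_t\|+\nu).$$
Together with (4.3), this shows that $\|g_{t+1}\|\ll Q^{-1}\|g_t\|+\nu$. The claim follows, and $g_\kappa=O(\nu)$.

Finally, on $Y'$ the definitions give
$$w_\kappa-L_\kappa\xi=w-L_0\xi-\hat g-\sum_{t<\kappa}\sum_IB_I^t(w_t-L_t\xi).$$
Comparing with (4.1), we find that on $Y'$
$$g'=\sum_I\Big(v_I^\kappa-v_I+\sum_{t<\kappa}B_I^t(w_t-L_t\xi)\Big)+O(\nu).$$
Every term has norm $\ll H$. ∎

*Proof of Theorem 1.3.* Work on one regular set $W$, and renumber so that $D_{\{1\}}\le\dots\le D_{\{\Delta\}}$. The vector $f_c1_W$ is supported on at most $nD_{\{c\}}$ points. We treat the components in this order.

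The set $\mathcal D$ will consist of the coordinate vectors and the normalized nonzero rows of all operators $L_t$ used below, on all sets $W$. It is needed only in the analysis. Put $s_c:=q^{16c}nD_{\{c\}}$ and
$$H_W:=\sum_j\|f_j\|_W+\|h\|_W+\|\xi\|_W,\qquad\mathcal E_W:=\|h\|_W+(q^{34\Delta}n)^{1/2}\|\xi\|_{\mathcal D}+\tau H_W .$$

For $c=1,\dots,\Delta+1$ we construct an admissible collection $(V_I^{(c)})$ on a set $X_c$. It is indexed by the nonempty subsets of $\{c,\dots,\Delta\}$ and contains the restrictions of $V_c,\dots,V_\Delta$. We also compute a vector $\hat f_c\in\mathbb R^{X_c}$ such that
$$G_c:=(f_1+\dots+f_{c-1})1_{X_c}-\hat f_c$$
satisfies
$$G_c=\sum_Iv_I+O(\mathcal E_W),\qquad v_I\in V_I^{(c)},\qquad\|G_c\|+\sum_I\|v_I\|\ll H_W, \tag{4.4}$$
and $|\operatorname{supp}G_c|\le s_c/2$ if $c\le\Delta$. For $c=1$ take $X_1=W$, $\hat f_1=0$, and the collection used for Theorem 1.2.

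Given stage $c$, apply Lemma 3.3 to $(V_I^{(c)})$. This gives a set $Y\subset X_c$ and a $D_{\{c\}}$-flat operator $L_0v:=\sum_IB_I(v1_{X_c})$. By (4.4),
$$w:=L_0(y1_W-\hat f_c)=(G_c+f_c)1_Y+\sum_{j>c}f_j1_Y+e+L_0\xi,$$
where $\|e\|\ll\min(\mathcal E_W,H_W)$.

Apply Lemma 4.1 with $g=(G_c+f_c)1_Y$, $s=s_c$ and $D=D_{\{c\}}$. As the collection, take the restrictions of $V_j$, $j>c$, to $Y$, with zero spaces for the other subsets of $\{c+1,\dots,\Delta\}$. For $|Z|\le q^{16}s_c$, flatness gives
$$\|L_t\xi\|_Z^2\ll q^{16c+18}n\|\xi\|^2_{\mathcal D}.$$
Hence $\nu\ll\mathcal E_W$. The lemma provides stage $c+1$, with $X_{c+1}=Y'$, $\hat f_{c+1}=\hat f_c1_{Y'}+\hat g$ and $G_{c+1}=g'$.

At stage $\Delta+1$ the collection is empty. So $\hat f_{\Delta+1}$ approximates $\Phi\theta$ on $W^*:=X_{\Delta+1}$ with error $\ll\mathcal E_W$.

None of the sets $X_c$, collections or operators depends on $y$ or $n$. They form the preprocessing. Combine the approximants over the sets from Corollary 2.2. Bounded overlap gives $|\mathcal D|\ll M$ and
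$$\sum_W\mathcal E_W^2\ll\|h\|^2+M^{\epsilon/8}q^{34\Delta}n\|\xi\|_{\mathcal D}^2+\tau^2\big(|\theta|_\Phi^2+M\|\xi\|^2_{\mathcal D}\big).$$
This is the required bound. Each $W$ costs time $\ll Mq^5$. ∎

## 5. A universal estimator

We use the matrix Chernoff inequality [Tr] in the following form. Let $X_i$ be independent positive semidefinite $N\times N$ matrices with $\|X_i\|\le\varrho$ and $\sum\mathbb EX_i=\mathrm{Id}$. Then for $0<\eta\le1$
$$\mathbb P\Big(\Big\|\sum X_i-\mathrm{Id}\Big\|>\eta\Big)\le2N\exp\big(-\eta^2/(3\varrho)\big). \tag{5.1}$$

*Proof of Theorem 1.1.* We assume $\epsilon\le1$ and prove the theorem with $3\epsilon$ in place of $\epsilon$. Constants now depend on $\mathcal S$ and $\epsilon$. Split the sample into three parts of size $M:=\lfloor m/3\rfloor$.

The first part is used to build the functions $\phi_i$. Put $\varphi(x):=(\phi_i(x))_i$. Let $\Phi$ have rows $\varphi(x_j)$, with $x_j$ from the second part, and let $\Delta$ be the bound in (L1). Zero columns are ignored when we use Theorem 1.3.

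For each power of two $n'\le2m$, compute the vector $\hat f$ from Theorem 1.3 with $a=1$. To turn it into a function, start from $w_0=0$ and iterate
$$w_{t+1}:=w_t-\eta\big(\langle w_t,\varphi(x_j)\rangle-\hat f(j)\big)\varphi(x_j),\qquad\eta:=1/(\Delta\Lambda).$$
Here $j\in[M]$ is drawn uniformly and afresh at each step. Stop at a uniformly chosen $t\in\{0,\dots,M-1\}$. The function $\langle w_t,\varphi(\cdot)\rangle$, truncated to $[-1,1]$, is a candidate.

Produce $\Lambda$ independent candidates for each $n'$. Let $f_{\mathbf z}$ be the candidate with the least empirical squared error on the third part. Storing only the nonzero coordinates of $w_t$ gives the stated time bounds.

*Approximation.* Fix $n,b$ that attain, within a factor 2, the infimum of
$$\delta:=\sigma_{n,b}(f_\rho,\mathcal S)^2_{L_2(\rho_X)}+(n+b^2)m^{3\epsilon-1}.$$
In a nearly best $n$-term approximant, replace each $g_i$ by $\tilde g_i$ from (L2). We obtain $F=\langle\theta,\varphi(\cdot)\rangle$ such that $\theta$ has $O(nm^\epsilon)$ nonzero entries and
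$$\|\theta\|\ll bm^\epsilon,\qquad\|F\|_\infty\ll b,\qquad\|F-f_\rho\|^2_{L_2(\rho_X)}\ll\delta .$$
If $\theta$ has more than $m$ nonzero entries, then $\delta\gg1$ and there is nothing to prove. Otherwise let $n'$ be the least power of two that bounds their number.

*Denoising.* Put $h(j):=f_\rho(x_j)-F(x_j)$ and $\xi(j):=y_j-f_\rho(x_j)$. By Bernstein's inequality, w.h.p.
$$\|h\|^2\ll m\delta+(1+b^2)\Lambda\ll m\delta .$$
Given the points $x_j$ and the preprocessing, the $\xi(j)$ are independent, centered and bounded. Hoeffding's inequality gives $\|\xi\|^2_{\mathcal D}\ll\Lambda$ w.h.p. Also $|\theta|_\Phi^2\le M\|\theta\|^2$. So Theorem 1.3 gives $\mathcal R:=\|\hat f-\Phi\theta\|^2\ll m\delta$.

*Extension.* Put $v_t:=w_t-\theta$. Since $\eta\|\varphi(x_j)\|^2\le1$, expanding the square gives
$$\|v_{t+1}\|^2\le\|v_t\|^2-\eta(\Phi v_t)(j)^2+\eta(\hat f-\Phi\theta)(j)^2 .$$
Average over the indices and sum over $t$. For the random stopping index we get
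$$\mathbb E\big(\|\Phi v_t\|^2+\Lambda\|v_t\|^2\big)\ll\mathcal R+\Lambda\|\theta\|^2\ll m\delta .$$
By Markov's inequality, w.h.p. one of the $\Lambda$ runs satisfies this bound without the expectation.

Let $\Sigma:=\mathbb E\varphi(x)\varphi(x)^T+(\Lambda/M)\mathrm{Id}$. Apply (5.1) with $\eta=1/2$ to the matrices
$$M^{-1}\Sigma^{-1/2}\big(\varphi(x_j)\varphi(x_j)^T+(\Lambda/M)\mathrm{Id}\big)\Sigma^{-1/2},$$
whose norms are at most $\Delta/\Lambda+1/M$. W.h.p., for all $v$,
$$\|\langle v,\varphi(\cdot)\rangle\|^2_{L_2(\rho_X)}\le\frac2M\big(\|\Phi v\|^2+\Lambda\|v\|^2\big).$$
Truncation does not increase the distance to $f_\rho$. So some candidate has squared error $\ll\delta$.

*Selection.* For a candidate $f$, the variable $(f(x)-y)^2-(f_\rho(x)-y)^2$ is bounded by 4 in absolute value. Its mean is $\|f-f_\rho\|^2_{L_2(\rho_X)}$, and its second moment is at most 16 times its mean. By Bernstein's inequality, w.h.p. each such empirical mean on the third part differs from the true mean by at most half of that mean plus $O(\Lambda/m)$. Hence the selected candidate has squared error $\ll\delta$. ∎

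We now verify the examples. The dimension $d$ is fixed.

**Example 1 (intervals).** Indicators of intervals of $\mathbb R$ form a local system. The sample points and the open gaps between them, including the two unbounded gaps, divide the line into at most $2m+1$ parts. W.h.p. each gap has measure $\ll\ln^2m/m$.

Put $k:=\lceil m^\epsilon\rceil$. Take as $\phi_i$ the indicators of $k$-adic blocks of consecutive parts. There are $O(1)$ levels, which gives (L1). Up to two gaps, any interval is a disjoint union of at most $2k$ blocks from each level, which gives (L2).

**Example 2 (point singularities).** Let $X=[0,1]^d$, and let the functions $g\in\mathcal S$ satisfy a common Hölder condition of order $\alpha>0$. Suppose that each $g$ has a nonempty set $\Omega_g$ of at most $p$ points, outside which
$$|\partial^\nu g(x)|\le C_\nu\operatorname{dist}(x,\Omega_g)^{-|\nu|}\quad\text{for all }\nu,$$
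with $p$ and $C_\nu$ independent of $g$. Then $\mathcal S$ is local.

To see this, put $k:=\lceil m^{\epsilon/(2d)}\rceil$ and choose a fixed $L$ with $k^{-L\min(\alpha,1)}\le1/m$. Take as $\phi_i$ the scaled monomials of degree less than $L$ on the $k$-adic cubes of levels $0,\dots,L$. This gives (L1).

Given $g$, start from $X$ and subdivide a cube of side $t$ whenever its level is below $L$ and its distance from $\Omega_g$ is below $kt$. At each level $O(k^d)$ cubes are subdivided. So we obtain $O(k^{2d})=O(m^\epsilon)$ cubes. On cubes of level $L$ approximate $g$ by a constant, and on the others by its Taylor polynomial. The coefficients are bounded and the uniform error is $O(1/m)$.

After normalization this covers the kernels $|x-u|^\alpha$ and $e^{-|x-u|}$, $u\in X$, and for $d=1$ the truncated powers $(x-u)_+^\alpha$.

**Example 3 (unions and products).** A union of two local systems is local. So is the system of their pairwise products: use the definition with $\epsilon/2$ and multiply the auxiliary functions. The approximants are uniformly bounded by (L1), so the errors add up to a constant factor. A local system also remains local when it is applied to a subset of the variables.

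Thus Theorem 1.1 covers indicators of axis-parallel boxes, and hence sums of regression trees with $n$ leaves in total. It also covers additive splines with free knots, products of boundedly many hinge functions, and the kernel $\exp(-\sum_j|x_j-u_j|)$.

## 6. Discussion

**Optimality of the exponents.** Take intervals in $[0,1]$, Lebesgue measure and $r\ge1$. Divide $[0,1]$ into $n$ equal intervals $I_i$. For a small constant $c$, all the functions $cn^{-r}\sum\pm1_{I_i}$ belong to $A^r(\mathcal S,D,b,\mu)$. Assouad's lemma with $n\asymp m^{1/(1+2r)}$ shows that no estimator has error of smaller order than $m^{-r/(1+2r)}$ on this class. The same bound applies to the number of observations actually read. So neither the error exponent nor the time exponent in Theorem 1.1 can be improved, apart from $\epsilon$.

**Nonparametric estimators.** The greedy estimators of [T] and [BCDD] reach $r=1/2$. Entropy bounds for the convex hull improve the rate of the orthogonal greedy algorithm to a fixed exponent determined by the system [SX]. Convex programs for boxes and for hinge products have squared error of order $m^{-2/3}$ and $m^{-4/5}$, up to logarithms, on the corresponding variation balls [KG], [KFG]. Tree estimators [BCDDT], [CG] pay for the cells of a partition, and $n$ overlapping boxes can create of the order of $n^d$ cells. Theorem 1.1 pays only for the $n$ terms.

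**Sparse regression.** Without an eigenvalue condition, the Lasso and other estimators with coordinate-separable penalties can be limited to the slow rate, even for block diagonal designs [ZWJ]. Polynomial time methods are known for designs with few outlying eigenvalues [KKMR] and for random supports [CMS]. Theorem 1.3 restricts only the number of nonzero entries per row. It allows any spectrum and any support, and takes almost linear time.

**Linear algebra.** Theorem 1.2 is of interest even when $\theta$ is not sparse. If $y=\Phi\theta+\xi$ with centered uncorrelated noise of variance $\sigma^2$, then
$$\mathbb E\|By-\Phi\theta\|^2\ll\sigma^2NM^\epsilon+M^{-2a}|\theta|_\Phi^2 .$$
For polynomially bounded $|\theta|_\Phi/\sigma$, this is the risk of least squares up to a factor $O(M^\epsilon)$. Least squares problems with boundedly many nonzero entries per row are as hard as general sparse ones [KZ], and we know no almost linear time solver for them. The operator $B$ avoids this problem because its range may be larger than the column space.

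Part (ii) gives spectral sparsification. For $0<\eta\le1$, keep row $x$ independently with probability $\pi_x:=\min(1,\Lambda\eta^{-2}u_x)$ and multiply it by $\pi_x^{-1/2}$. The resulting matrix $\tilde\Phi$ has on average $O(\eta^{-2}NM^\epsilon\Lambda)$ rows. Apply (5.1), splitting the deterministic terms into small summands. W.h.p., for all $\theta$,
$$\big|\|\tilde\Phi\theta\|^2-\|\Phi\theta\|^2\big|\le\eta\big(\|\Phi\theta\|^2+M^{-2a}|\theta|^2_\Phi\big).$$
Nearly linear time sparsification is known for graphs [ST], [SS]. The general row sampling method of [CLM] solves linear systems in $N$ unknowns. The construction above solves none of that size.

**Sources of the method.** Splitting into expanding pieces follows [ST], and finding small nonexpanding sets from short random walks follows [ABS]. Step 3 of Lemma 2.1 adapts the heavy hitter sketch of [CCF]. The graded thresholds in Lemma 2.3 resemble those of [EK]. Lemma 3.1 is a form of the outlier removal of [DV], and Lemma 3.2 uses randomized range finding [HMT]. Compactness of products of projections appears as an assumption in the theory of additive models [BF]; here a quantitative substitute is obtained by splitting the design. Lemma 4.1 is related to iterative hard thresholding [BD]. The gradient inequality in Section 5 is the classical one for the Widrow–Hoff rule [CLW].

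**Limitations.** The constants grow very quickly with $\Delta$ and $1/\epsilon$, so the algorithm is efficient asymptotically and is not offered as a practical one. We have not analysed rounding errors. The output is a truncated combination of the auxiliary functions, not an $n$-term combination from $\mathcal S$. Compared with the exhaustive estimator of [T], we lose $m^\epsilon$ in place of a logarithm and have a weaker confidence bound. Finally, we do not treat general Hölder kernels or ridge functions with free directions.
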